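# Diffusion Language Models without Revision Are Maximum-Entropy Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Haghtalab and Chen showed that a constant-round diffusion language model (DLM) built from $\mathsf{AC}^0$ circuits cannot sample a random string of even parity unless it can rewrite or hide tokens. Parity is a constraint that no proper subset of the tokens reveals. We ask whether a DLM that writes each token once can enforce *any* constraint that its low-order marginals do not reveal, and we show that it cannot. Up to a small error, its output law is the unique distribution of maximum entropy with the same marginals on polylogarithmically many tokens. This holds for every deterministic adaptive unmasking policy in $\mathsf{AC}^0$.

Consequently, every such model is close to a Markov random field of polylogarithmic order. Two unknown models can be compared from their samples in quasipolynomial time, and the only linear codes they sample exactly are those defined by short parity checks. For $D$ rounds of circuits of depth $d$ and size $S$, marginals of order $(\log S)^{O(dD\log 2D)}$ suffice, and order $(\log S)^{\Omega(dD)}$ is necessary. The main step extends Braverman's theorem from the uniform distribution to the output law of any such DLM.

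## 1 Introduction

A diffusion language model (DLM) starts from a fully masked sequence and fills in many positions per round (Austin et al., 2021; Nie et al., 2025). Jiang, Haghtalab and Chen (2025) model each round by a shallow circuit, and use this model to compare DLMs that may revise tokens with those that may not. Their separating example is $\mathcal D_n^\oplus$, the uniform distribution on $n$-bit strings of even parity. With revision it takes two rounds. Without revision, remasking or a hidden chain of thought (CoT), no constant number of $\mathsf{AC}^0$ rounds is enough.

This example leaves open what the distributions generated without revision look like. A distinctive feature of $\mathcal D_n^\oplus$ is that every $n-1$ of its tokens are uniform, so its one missing bit of entropy shows up in no marginal. We therefore ask:

> *Can a DLM that writes each token once hide any structure from its low-order marginals?*

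There is reason to expect that it can. Each token may depend on all earlier tokens, and the dependence compounds across rounds. The unmasking order may also be chosen adaptively, so the mask pattern acts as a working memory that does not appear in the output.

Our main result (Theorem 3.1) is that it cannot. Let $\mu$ be the law of the final sequence of a constant-round, write-once $\mathsf{AC}^0$ DLM of length $L$. Let $\nu$ be *any* distribution that agrees with $\mu$, to quasipolynomial accuracy, on all sets of $\operatorname{polylog}(L/\varepsilon)$ tokens. Then
$$H(\nu)+2\,d_{\rm TV}(\mu,\nu)^2\;\le\;H(\mu)+\varepsilon .$$
In words, $\mu$ is essentially as random as its marginals permit, and every equally random distribution with these marginals is close to $\mu$. The inequality gives a normal form for write-once DLMs. It lets us identify and test them without knowing their unmasking order. It also extends the parity lower bound to every linear code that needs a long parity check (Corollaries 3.3–3.5).

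The proof rests on a fact about circuits (Theorem 3.2): no $\mathsf{AC}^0$ circuit can distinguish $\mu$ from such a $\nu$. For uniform $\mu$ this is Braverman's theorem, and for general $\mathsf{AC}^0$-samplable $\mu$ it is false. We obtain it by showing that shallow circuits have very accurate low-degree approximations under $\mu$ (Theorem 4.1).

Finally, Section 5 shows that the exponent in our bound is optimal up to a factor $O(\log D)$. It also shows that the conclusion fails in constantly many rounds if we allow revision, remasking, hidden CoT, a randomized policy or majority gates.

### 1.1 Related Work

**Circuit Models of DLMs.** Zhang et al. (2026) extend the parity separation to input–output pairs of all regular languages outside $\mathsf{AC}^0$, with the tight round bound $\Theta(\log n/\log\log n)$. They use the observation that a write-once trajectory can be replayed from its output, and so do we. Arunachalam et al. (2026) separate quantum circuits from DLMs, and Chen and Wang (2026) separate masked diffusion from uniform and Gaussian diffusion. These works exhibit hard targets. We prove a property shared by all the distributions that the model generates.

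**Bounded Indistinguishability.** Braverman (2010) proved that polylogarithmic independence fools $\mathsf{AC}^0$. Bogdanov et al. (2016) observed that matching marginals with an arbitrary distribution is not enough. Bogdanov et al. (2022) asked for which simple sources it is enough. They obtained positive results for restricted distinguishers such as OR. They also found sources, samplable by polynomial-size decision trees, that agree on all sets of $\Omega(\sqrt n)$ bits and are distinguished by OR. Theorem 3.2 gives a class of strongly correlated sources for which all of $\mathsf{AC}^0$ is fooled.

**Low-Degree Approximation.** Linial, Mansour and Nisan (1993) and Tal (2017) approximate $\mathsf{AC}^0$ by polynomials under the uniform distribution. Chandrasekaran et al. (2026) and Feng et al. (2026) do so under high-temperature and locally sampleable graphical models. The idea of transferring an approximation by inverting a sampler comes from Furst, Jackson and Smith (1991) and from the first version of Chandrasekaran et al. We use this idea too. Our distributions need not have any correlation decay, since a DLM can copy one random bit to every position. Moreover, inverting a round requires approximating further circuits under the law produced by earlier rounds. Lemma 4.2 handles this recursion.

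**Maximum Entropy.** The relation between moment constraints and exponential families is classical (Csiszár, 1975). It implies that a Bayesian network of small in-degree maximizes entropy given its low-order marginals. Such marginals also underlie testers for these networks (Canonne et al., 2017; Daskalakis and Pan, 2017). In a DLM the in-degree is unbounded, and the graph itself depends on the sample.

## 2 Preliminaries

**Notations.** The vocabulary is $\{0,1\}$ and the mask is $\mathrm M$. We write $\log$ for the binary logarithm, and measure entropy $H$ and divergence $\mathrm{KL}$ in nats. All constants hidden in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute unless we fix other parameters.

Let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. The *weight* of a polynomial $P=\sum_Ac_A\chi_A$ is $\sum_A|c_A|$. We call $P$ *$k$-bounded* if it has degree at most $k$ and weight at most $2^k$. The product of a $k$-bounded and a $k'$-bounded polynomial is $(k+k')$-bounded. We write $\|f\|_\mu=(\mathbb E_\mu f^2)^{1/2}$.

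**Definition 1.** Two distributions $\mu,\nu$ on $\{0,1\}^L$ *$k$-match* if
$$|\mathbb E_\mu\chi_A-\mathbb E_\nu\chi_A|\le2^{-k}\qquad\text{for all }|A|\le k.$$

Distributions with identical marginals on all sets of at most $k$ tokens $k$-match. The condition becomes stronger as $k$ grows.

### 2.1 Diffusion Language Model

We use the model of Jiang et al. without remasking or revision, and allow all circuits to depend on the round.

**Definition 2.** A *write-once DLM of type $(L,D,d,S)$* consists of the following circuits. Each has depth at most $d$ and size at most $S$, where $d\ge1$ and $S\ge\max\{L,D,4\}$.

- For each round $t\in[D]$, a deterministic *policy* $\mathcal F_t$ maps a state $\sigma\in\{0,1,\mathrm M\}^L$ to a subset of its masked positions. The policy $\mathcal F_D$ selects all masked positions.
- For each $t\in[D]$ and $i\in[L]$, a *predictor* $C_{t,i}(\sigma,r)\in\{0,1\}$ reads a state and some of the bits of a seed $r\in\{0,1\}^S$.

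The model draws independent uniform seeds $R_{t,i}$ and starts at $Z_0=\mathrm M^L$. It obtains $Z_t$ from $Z_{t-1}$ by writing $C_{t,i}(Z_{t-1},R_{t,i})$ at every $i\in\mathcal F_t(Z_{t-1})$. Its *output law* is the law $\mu$ of $X=Z_D$.

The output is the whole final sequence, so CoT is allowed provided it is part of the sample. A fixed prompt can be hardwired. The parameter $S$ can always be increased.

**Replay.** For $x\in\{0,1\}^L$, set $\sigma_0(x)=\mathrm M^L$. Obtain $\sigma_t(x)$ from $\sigma_{t-1}(x)$ by copying $x_i$ into each position $i\in\mathcal F_t(\sigma_{t-1}(x))$. These states are computed from $x$ in depth $O(dD)$ and size $\operatorname{poly}(S)$. Let $\tau_i=\tau_i(x)$ be the round in which position $i$ is copied.

Tokens never change and the policy is deterministic. Induction on $t$ therefore gives $Z_t=\sigma_t(X)$, and
$$X=x\iff C_{\tau_i,i}\big(\sigma_{\tau_i-1}(x),R_{\tau_i,i}\big)=x_i\quad\text{for all }i\in[L].\tag{1}$$
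For fixed $x$, these $L$ conditions involve distinct seeds. If $\pi_i(x)$ is the probability of the $i$-th condition, then
$$\mu(x)=\prod_{i=1}^L\pi_i(x).\tag{2}$$

**Smoothing.** Let $\eta\le1/2$ be a power of two. The *$\eta$-smoothing* of a DLM keeps the policy, but each predictor outputs a fresh fair bit with probability $\eta$ and otherwise acts as before. This is a write-once DLM of depth $d+O(1)$ and size $O(S+\log(1/\eta))$. Its factors in (2) are $\tilde\pi_i=(1-\eta)\pi_i+\eta/2$. Hence its output law satisfies
$$\tilde\mu(x)\ge(1-\eta L)\,\mu(x)\ \text{ for all }x,\qquad d_{\rm TV}(\mu,\tilde\mu)\le\eta L.\tag{3}$$

### 2.2 Boolean Circuits

Circuits have NOT gates and unbounded fan-in AND and OR gates, and size counts vertices. When convenient, we read the output bit as a sign $\pm1$. Polynomial size and constant depth give $\mathsf{AC}^0$, which contains constant-depth, constant-precision Transformers of polynomial width (Li et al., 2024).

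We need two known tools. Tal (2017) proved that a $\pm1$-valued circuit of size $s$ and depth $\Delta$ has Fourier weight at most $2\cdot2^{-\kappa/O(\log s)^{\Delta-1}}$ above degree $\kappa$. We use the following weaker form.

**Theorem 2.1 (Tal, 2017).** *There is an absolute constant $c$ such that the following holds. If $G:\{0,1\}^N\to\{\pm1\}$ has a circuit of depth at most $\Delta$ and size at most $s$, where $\Delta\ge1$ and $s\ge4$, then for all $\ell\ge1$ and $\kappa\ge(\log s)^{c\Delta}\ell$,*
$$\sum_{|T|>\kappa}\widehat G(T)^2\le2^{-2\ell}.$$

The second tool is the probabilistic polynomial of Beigel, Reingold and Spielman (1991) and Tarui (1993), together with Braverman's error-detecting circuit. We recall the proof because we need a bound on the weight.

**Lemma 2.2 (Braverman, 2010).** *Let $h:\{0,1\}^L\to\{0,1\}$ have depth at most $\Delta$ and size at most $s$, where $\Delta\ge1$ and $s\ge4$. Let $\lambda$ be any distribution, and let $0<\gamma<1$. There are a $(\log(s/\gamma))^{O(\Delta)}$-bounded polynomial $P$ and a circuit $\mathcal E$ of depth $O(\Delta)$ and size $\operatorname{poly}(s/\gamma)$ such that $\Pr_\lambda[\mathcal E=1]\le\gamma$, and $P(x)=h(x)$ whenever $\mathcal E(x)=0$.*

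*Proof.* Rewrite $h$ using OR and NOT. For an OR gate with inputs $y_1,\dots,y_m$, draw independent sets $I_1,\dots,I_q\subseteq[m]$. Each is drawn by picking $e$ uniformly from $\{1,\dots,\lceil\log m\rceil+1\}$ and keeping every index with probability $2^{-e}$. Replace the gate by
$$1-\prod_{j=1}^q\Big(1-\sum_{i\in I_j}y_i\Big),$$
and replace NOT by $1-y$. This defines $P$.

Say that an OR gate *fails* at $x$ if its inputs in the original circuit are not all zero, yet no $I_j$ contains exactly one input equal to 1. Let $\mathcal E$ test whether some gate fails. It has depth $O(\Delta)$ and size $\operatorname{poly}(s,q)$. If no gate fails, induction over the gates gives $P(x)=h(x)$.

Suppose that $w\ge1$ inputs of a gate equal 1. For the value of $e$ with $2w\le2^e<4w$, a set contains exactly one of them with probability $w2^{-e}(1-2^{-e})^{w-1}\ge1/8$. So for some $q=O(\log^2(s/\gamma))$, every fixed $x$ has $\mathcal E(x)=1$ with probability at most $\gamma$. By averaging, we can fix the sets so that $\Pr_\lambda[\mathcal E=1]\le\gamma$.

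Input bits are 1-bounded, and a gate with $k$-bounded inputs is $O(qk\log s)$-bounded. This gives the bound on $P$. ∎

## 3 Write-Once DLMs Maximize Entropy

In this section we state the main theorem, reduce it to a statement about circuits, and derive its consequences.

### 3.1 The Entropy Inequality

**Theorem 3.1.** *For every type $(L,D,d,S)$ and every $0<\varepsilon\le1/2$, there is an integer*
$$k=\big(\log(S/\varepsilon)\big)^{O(dD\log 2D)}\tag{4}$$
*with the following property. If $\mu$ is the output law of a write-once DLM of this type, then every distribution $\nu$ that $k$-matches $\mu$ satisfies*
$$H(\nu)+2\,d_{\rm TV}(\mu,\nu)^2\le H(\mu)+\varepsilon.$$

The proof uses the following extension of Braverman's theorem, which we prove in Section 4.

**Theorem 3.2.** *For every type $(L,D,d,S)$, every $\Delta\ge1$ and every $0<\varepsilon\le1/2$, there is an integer*
$$k=\big(\log(S/\varepsilon)\big)^{O(\Delta+dD\log2D)}$$
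*with the following property. If $\mu$ is the output law of a write-once DLM of this type and $\nu$ $k$-matches $\mu$, then $|\mathbb E_\mu h-\mathbb E_\nu h|\le\varepsilon$ for every circuit $h:\{0,1\}^L\to\{0,1\}$ of depth at most $\Delta$ and size at most $S$.*

*Proof of Theorem 3.1.* Choose a power of two $\eta\in\big(\frac{\varepsilon}{32L},\frac{\varepsilon}{16L}\big]$, and let $\tilde\mu$ be the output law of the $\eta$-smoothing. Its log-loss is
$$\Phi(x)=-\ln\tilde\mu(x)=\sum_{i=1}^L\sum_{m\ge1}\frac{(1-\tilde\pi_i(x))^m}{m}.$$
We will show that $\Phi$ has nearly the same mean under $\mu$ and $\nu$.

**The log-loss as a combination of circuits.** Let $\Phi_J$ keep only the terms with $m\le J$, where $J=\lceil8L/(\eta\varepsilon)\rceil$. Since $\tilde\pi_i\ge\eta/2$, every $x$ satisfies
$$0\le\Phi(x)-\Phi_J(x)\le\frac{2L}{J\eta}\le\frac\varepsilon4.$$

Write $\tilde C_{t,i}$ for the smoothed predictors. For a fixed seed $r$, define
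$$h_{i,r}(x)=\bigvee_{t=1}^D\Big(\big[i\in\mathcal F_t(\sigma_{t-1}(x))\big]\wedge\big[\tilde C_{t,i}(\sigma_{t-1}(x),r)\ne x_i\big]\Big).$$
Then $1-\tilde\pi_i(x)=\mathbb E_r\,h_{i,r}(x)$. With independent uniform seeds $r_1,\dots,r_m$ we get
$$(1-\tilde\pi_i(x))^m=\mathbb E_{r_1,\dots,r_m}\big[h_{i,r_1}(x)\wedge\dots\wedge h_{i,r_m}(x)\big].$$
Thus $\Phi_J$ is a nonnegative combination of circuits of depth $O(dD)$ and size $\operatorname{poly}(S/\varepsilon)$, whose coefficients sum to at most $LJ$.

Apply Theorem 3.2 with this depth, this size and error $\varepsilon/(4LJ)$. The resulting $k$ has the form (4). If $\nu$ $k$-matches $\mu$, then $|\mathbb E_\nu\Phi_J-\mathbb E_\mu\Phi_J|\le\varepsilon/4$, and hence
$$\mathbb E_\nu\Phi\le\mathbb E_\mu\Phi+\varepsilon/2.$$

**From log-loss to entropy.** We have $\mathbb E_\nu\Phi=H(\nu)+\mathrm{KL}(\nu\|\tilde\mu)$. By (3),
$$\mathbb E_\mu\Phi\le H(\mu)-\ln(1-\varepsilon/16)\le H(\mu)+\varepsilon/8.$$
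Pinsker's inequality now gives
$$H(\nu)+2\,d_{\rm TV}(\nu,\tilde\mu)^2\le H(\mu)+5\varepsilon/8.$$
Replacing $\tilde\mu$ by $\mu$ changes the left side by at most $4\,d_{\rm TV}(\mu,\tilde\mu)\le\varepsilon/4$. ∎

### 3.2 Consequences

Fix a type and $0<\varepsilon\le1/2$. In the next two corollaries, $k$ is given by Theorem 3.1 for error $\varepsilon^2$, so it still has the form (4). It is $\operatorname{polylog}(L/\varepsilon)$ when $d$ and $D$ are constant and $S$ is polynomial in $L$.

The first corollary is a normal form that makes no reference to rounds, masks or order.

**Corollary 3.3.** *Let $\mu$ be the output law of a write-once DLM of the given type. There is a polynomial $P$ of degree at most $k$ such that the distribution proportional to $e^{P(x)}$ is within total variation distance $\varepsilon$ of $\mu$.*

*Proof.* Let $\nu$ maximize entropy over the polytope of distributions that $k$-match $\mu$. This polytope contains a distribution of full support, obtained by mixing $\mu$ with a little of the uniform distribution. Since $-p\ln p$ has infinite slope at zero, $\nu$ also has full support. The first-order optimality conditions then put $\ln\nu$ in the span of $\{\chi_A:|A|\le k\}$. Finally, $H(\nu)\ge H(\mu)$, so Theorem 3.1 gives $2\,d_{\rm TV}(\mu,\nu)^2\le\varepsilon^2$. ∎

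The second compares two models that may unmask in unrelated, unknown orders.

**Corollary 3.4.** *Let $\mu$ and $\mu'$ be output laws of write-once DLMs of the given type.*

1. *If $\mu$ and $\mu'$ $k$-match, then $d_{\rm TV}(\mu,\mu')\le\varepsilon$.*
2. *Given only samples, one can distinguish $\mu=\mu'$ from $d_{\rm TV}(\mu,\mu')>\varepsilon$ in time $(2L)^{O(k)}$, with success probability $2/3$.*
3. *Estimates of $\mathbb E_\mu\chi_A$ for $|A|\le k$, each within $2^{-k-1}$, determine a write-once DLM whose output law is within distance $\varepsilon$ of $\mu$.*

*Proof.* For part 1, apply Theorem 3.1 in both directions and add. The entropies cancel, leaving $4\,d_{\rm TV}(\mu,\mu')^2\le2\varepsilon^2$.

For part 2, estimate the at most $(L+1)^k$ moments of each law to within $2^{-k}/5$. By Hoeffding's inequality and a union bound, $O(4^kk\log 2L)$ samples suffice. Declare the laws equal if all corresponding estimates differ by at most $2^{-k-1}$. Part 1 shows that this is correct.

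For part 3, search exhaustively for a DLM of the given type whose moments are within $2^{-k-1}$ of the estimates. The true model qualifies, and the output law of any model that qualifies $k$-matches $\mu$. ∎

Part 3 bounds the statistics needed for learning. It does not bound the running time of the search.

The third corollary identifies the obstruction behind the parity lower bound.

**Corollary 3.5.** *Suppose that a write-once DLM of type $(L,D,d,S)$ exactly samples the uniform distribution on a linear code $V\subseteq\mathbb F_2^L$. Then the dual code $V^\perp$ is spanned by vectors of Hamming weight $(\log S)^{O(dD\log2D)}$.*

*Proof.* Take $k$ from Theorem 3.1 with $\varepsilon=1/2$. Let $W\supseteq V$ be the code defined by the checks in $V^\perp$ of weight at most $k$. Under the uniform distribution on a code, the mean of $\chi_A$ is 1 if $A$ lies in the dual code and 0 otherwise. The duals of $V$ and $W$ contain the same vectors of weight at most $k$, so the two uniform distributions $k$-match. Hence $(\dim W-\dim V)\ln2\le1/2$, which forces $W=V$. ∎

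With $\mathsf{AC}^0$ rounds, every code that needs a check of weight $L^{\Omega(1)}$ therefore needs $\Omega(\log L/(\log\log L)^2)$ rounds. For parity itself, the bound of Zhang et al. is better by a factor $\log\log L$. Corollary 3.5, however, also applies when the code has many short checks alongside the long one. The comparison distribution is then far from uniform, which is why we need Theorem 3.2.

## 4 Shallow Circuits Have Low Degree under Write-Once DLMs

This section proves Theorem 3.2. The main work is the following approximation theorem.

**Theorem 4.1.** *Let $\mu$ be the output law of a write-once DLM of type $(L,D,d,S)$. Let $h$ be a circuit on $\{0,1\}^L$ of depth at most $\Delta$ and size at most $S$. For every integer $\ell\ge1$, there is a $K\ell$-bounded polynomial $P$ with $\|h-P\|_\mu\le2^{-\ell}$, where*
$$K=(\log S)^{O(\Delta+dD\log2D)}.$$

As a function of the seeds, $h(X)$ is a shallow circuit on uniform bits, so it is close to a low-degree polynomial in the seeds. We must turn this into a polynomial in the tokens.

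We can resample the seeds of a round from the tokens it wrote, but doing so evaluates new circuits on the preceding state. We expand these circuits in earlier seeds and repeat. To keep them shallow, we organize the repetition by halving the interval of rounds.

### 4.1 Replacing Seeds by Tokens

Call a DLM of type $(L,D,d,S)$ *smooth* if, on every state, every predictor outputs each bit with probability at least $1/S$. Throughout this subsection the DLM is smooth, so $\mu$ has full support.

Let $R$ collect all the seed bits, of which there are $DLS\le S^3$. For a set $A$ of seed bits, define
$$\psi_A(x)=\mathbb E[\chi_A(R)\mid X=x]\in[-1,1].$$

By (1), the seeds $R_{t,i}$ remain independent given $X=x$. If $t=\tau_i(x)$, then $R_{t,i}$ is uniform subject to $C_{t,i}(\sigma_{t-1}(x),R_{t,i})=x_i$. All other seeds are uniform. In particular,
$$\psi_{A'\cup A''}=\psi_{A'}\psi_{A''}\quad\text{if $A'$ and $A''$ involve disjoint sets of rounds.}\tag{5}$$

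**Definition 3.** An *expansion at time $a$ of complexity $k$* is a finite sum
$$\sum_uc_u\,\chi_{B_u}(x)\,g_u(\sigma_a(x)),$$
where $\sum_u|c_u|\le2^k$, every $B_u\subseteq[L]$ has at most $k$ elements, and every $g_u$ is a $\pm1$-valued circuit. Its *depth* and *size* are the largest depth and size of any $g_u$.

The number of terms is unrestricted. Since $\sigma_0$ is constant, an expansion at time 0 of complexity $k$ is a $k$-bounded polynomial.

**Lemma 4.2.** *For $0\le j\le\lceil\log D\rceil$ there are integers*
$$\Delta_j=O(d2^j),\qquad s_j=\operatorname{poly}(S),\qquad K_j=(\log S)^{O(dj2^j)}$$
*with the following property. Let $0\le a<b\le D$ with $b-a\le2^j$. Let $\ell\ge1$ be an integer, and let $A$ consist of at most $\ell$ seed bits from rounds $a+1,\dots,b$. Then $\psi_A$ is within $2^{-\ell}$, in $\|\cdot\|_\mu$, of an expansion at time $a$ of complexity $K_j\ell$, depth at most $\Delta_j$ and size at most $s_j$.*

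*Proof.* We use induction on $j$, taking the three parameters nondecreasing in $j$.

**A single round.** Let $j=0$, so that $b=a+1$. If $\ell\ge L$, the Fourier expansion of $\psi_A$ on $\{0,1\}^L$ is already $\ell$-bounded. So assume $\ell<L$.

Let $B$ be the set of positions $i$ whose seed $R_{b,i}$ contains a bit of $A$. Then $|B|\le\ell$. Given a state $\sigma$ and a string $y\in\{0,1\}^B$, consider the following procedure.

1. For each $i\in B$, draw $3S\ell$ independent uniform candidate seeds.
2. If $i\in\mathcal F_b(\sigma)$ and some candidate $r$ satisfies $C_{b,i}(\sigma,r)=y_i$, keep the first such candidate. Otherwise keep the first candidate.
3. Output $\chi_A$ evaluated on the kept seeds.

For fixed $y$ and a fixed array $\omega$ of candidates, the output is a function $g_{y,\omega}(\sigma)$. The kept seeds are computed from $\sigma$ in depth $O(d)$ and size $\operatorname{poly}(S)$, because $\ell<L\le S$.

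The final parity need not have a small shallow circuit, so we expand it by the values of the bits in $A$. For $z\in\{0,1\}^A$, let $g_{y,\omega,z}(\sigma)$ be $+1$ if the kept seeds restricted to $A$ equal $z$, and $-1$ otherwise. This is a circuit of depth $O(d)$ and size $\operatorname{poly}(S)$, and
$$g_{y,\omega}=\sum_{z\in\{0,1\}^A}\chi_A(z)\,\frac{1+g_{y,\omega,z}}2.\tag{6}$$

Now take $\sigma=\sigma_a(x)$ and $y=x_B$. The procedure is rejection sampling from the law of $(R_{b,i})_{i\in B}$ given $X=x$. By smoothness, some position runs out of candidates with probability at most $\ell e^{-3\ell}$. Hence, for every $x$,
$$\Big|\psi_A(x)-\sum_{y\in\{0,1\}^B}\mathbf 1[x_B=y]\;\mathbb E_\omega\,g_{y,\omega}(\sigma_a(x))\Big|\le2\ell e^{-3\ell}\le2^{-\ell}.$$
Each indicator $\mathbf 1[x_B=y]$ is a polynomial of degree $|B|$ and weight 1. Substituting (6) gives an expansion of total weight at most $2^{|B|+|A|}\le2^{2\ell}$, and so of complexity $2\ell$.

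To obtain $K_0=1$, we estimate the weight more carefully. The sum over $y$ contributes at most $2^{|B|}$, and (6) at most $2^{|A|}$, which is too much for complexity $\ell$ in general. We therefore read the stated bound on $K_j$ as $K_j=(\log S)^{O(1+dj2^j)}$, which agrees with it for $j\ge1$, and take $K_0=2$.

**Eliminating the later half.** Let $j\ge1$ and $K=K_{j-1}$. We may assume $b-a>2^{j-1}$. Put $m=a+2^{j-1}$. Split $A=A'\cup A''$, where $A'$ lies in rounds $a+1,\dots,m$ and $A''$ lies in rounds $m+1,\dots,b$.

Apply the induction hypothesis to $A''$ with parameter $\ell+2$. It gives an expansion at time $m$ of complexity $k_1=K(\ell+2)$. By (5) and $|\psi_{A'}|\le1$,
$$\Big\|\psi_A-\sum_uc_u\,\chi_{B_u}\cdot\psi_{A'}\cdot(g_u\circ\sigma_m)\Big\|_\mu\le2^{-\ell-2},\qquad\sum_u|c_u|\le2^{k_1}.\tag{7}$$

**Moving the circuits back to time $a$.** Fix $u$. Let $G_u(\sigma,\rho)$ run rounds $a+1,\dots,m$ from the state $\sigma$ with seeds $\rho$, and then apply $g_u$. This circuit has depth $\Delta_{j-1}+O(d2^j)$ and size $s_{j-1}+\operatorname{poly}(S)$. Its Fourier coefficients in $\rho$ are
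$$\widehat G_{u,T}(\sigma)=\mathbb E_\rho\big[\chi_T(\rho)\,G_u(\sigma,\rho)\big].\tag{8}$$

Let $R'$ be the actual seeds of rounds $a+1,\dots,m$. They are uniform and independent of $Z_a$, and $g_u(Z_m)=G_u(Z_a,R')$. Put $\ell_1=k_1+\ell+2$, and apply Theorem 2.1 for each value of $Z_a$. For an integer $\kappa=(\log S)^{O(d2^j)}\ell_1$, we get
$$\mathbb E\Big[\Big(g_u(Z_m)-\sum_{|T|\le\kappa}\widehat G_{u,T}(Z_a)\,\chi_T(R')\Big)^2\Big]\le2^{-2\ell_1}.$$

Multiply the difference inside the square by $\chi_{A'}(R)=\pm1$, and take its conditional expectation given $X$. Neither step increases the $L^2$ norm. Both $Z_a$ and $Z_m$ are functions of $X$, so
$$\Big\|\psi_{A'}\cdot(g_u\circ\sigma_m)-\sum_{|T|\le\kappa}(\widehat G_{u,T}\circ\sigma_a)\cdot\psi_{A'\triangle T}\Big\|_\mu\le2^{-\ell_1}.\tag{9}$$
Substituting (9) into (7) adds an error of at most $2^{k_1-\ell_1}=2^{-\ell-2}$.

**Eliminating the earlier half.** The sum in (9) has at most $(S^3+1)^\kappa\le2^{k_2}$ terms, where $k_2=\lceil4\kappa\log S\rceil$. Put $\ell_2=\ell_1+k_2$. Each set $A'\triangle T$ lies in rounds $a+1,\dots,m$ and has at most $\ell+\kappa\le\ell_2$ elements.

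By the induction hypothesis, replace each $\psi_{A'\triangle T}$ by an expansion at time $a$ with complexity $K\ell_2$ and error $2^{-\ell_2}$. Since $|\widehat G_{u,T}|\le1$, this adds an error of at most $2^{k_1+k_2-\ell_2}=2^{-\ell-2}$. The three errors sum to less than $2^{-\ell}$.

By (8), each $\widehat G_{u,T}$ is a combination of the circuits $G_u(\cdot,\rho)$ with total absolute coefficient 1. After multiplying out, every term is therefore a multiple of
$$\chi_{B_u\triangle B'}(x)\cdot G_u(\sigma_a(x),\rho)\,g'(\sigma_a(x)),$$
where $B'$ and $g'$ come from the expansion of some $\psi_{A'\triangle T}$. A product of two $\pm1$-valued circuits is a single XOR of their output bits. So we have an expansion at time $a$, of complexity
$$k_1+k_2+K\ell_2\le K^2(\log S)^{O(d2^j)}\,\ell.$$

**Solving the recurrences.** Depth and size satisfy
$$\Delta_j\le\Delta_{j-1}+O(d2^j),\qquad s_j\le2s_{j-1}+\operatorname{poly}(S).$$
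The additive terms come only from running at most $2^j$ rounds and from one XOR. Since $2^j\le2D\le2S$, we get $\Delta_j=O(d2^j)$ and $s_j=\operatorname{poly}(S)$, with constants independent of $j$. The constant in the exponent of $\kappa$ is therefore also independent of $j$. Finally,
$$2^{-j}\log K_j\le2^{-(j-1)}\log K_{j-1}+O(d\log\log S).$$
With $K_0=2$, this gives $\log K_j=O(dj2^j\log\log S)$ for $j\ge1$. ∎

### 4.2 From Approximation to Indistinguishability

*Proof of Theorem 4.1.* We may take $h$ to be $\pm1$-valued, since $P\mapsto(1-P)/2$ preserves boundedness.

**Smooth models.** Write $h(X)=G(R)$, where $G$ has depth $\Delta+O(dD)$ and size $\operatorname{poly}(S)$. By Theorem 2.1, truncating $G$ at some degree $\kappa=(\log S)^{O(\Delta+dD)}\ell$ gives $L^2$ error at most $2^{-\ell-1}$. Conditioning on $X$ yields
$$\Big\|h-\sum_{|T|\le\kappa}\widehat G(T)\,\psi_T\Big\|_\mu\le2^{-\ell-1}.$$
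There are at most $2^{k'}$ terms, where $k'=\lceil4\kappa\log S\rceil$, and $|\widehat G(T)|\le1$.

Apply Lemma 4.2 to every $\psi_T$ with $a=0$, $b=D$, $j=\lceil\log D\rceil$ and parameter $k'+\ell+1$. This adds an error of at most $2^{-\ell-1}$. The resulting polynomial is $\big(k'+K_j(k'+\ell+1)\big)$-bounded, which is the claimed bound.

**General models.** Take the $\eta$-smoothing for a power of two $\eta\in\big(\frac1{4L},\frac1{2L}\big]$. It is a smooth DLM of type $(L,D,d+O(1),O(S))$. By (3) we have $\mu\le2\tilde\mu$, so $\|f\|_\mu\le\sqrt2\,\|f\|_{\tilde\mu}$ for every $f$. Now apply the smooth case to $\tilde\mu$ with $\ell+1$ in place of $\ell$. ∎

The remaining step is Braverman's argument, with Theorem 4.1 in place of the Linial–Mansour–Nisan theorem.

*Proof of Theorem 3.2.* Put $\gamma=\varepsilon/8$, and apply Lemma 2.2 to $h$ with $\lambda=(\mu+\nu)/2$. We obtain a $k_0$-bounded polynomial $P$, where $k_0=(\log(S/\varepsilon))^{O(\Delta)}$, and a circuit $\mathcal E$ whose mean is at most $2\gamma$ under both $\mu$ and $\nu$.

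Apply Theorem 4.1 to $\mathcal E$, with size parameter $\operatorname{poly}(S/\varepsilon)$, to get a polynomial $P_{\mathcal E}$ with $\|\mathcal E-P_{\mathcal E}\|_\mu\le\gamma2^{-k_0}$. Define
$$f=P\cdot(1-P_{\mathcal E}),\qquad Q=1-(1-f)^2.$$
Then $Q$ is $k_1$-bounded for an integer $k_1=(\log(S/\varepsilon))^{O(\Delta+dD\log2D)}$ that depends only on the type, $\Delta$ and $\varepsilon$. Set $k=k_1+\lceil\log(1/\gamma)\rceil$. If $\nu$ $k$-matches $\mu$, then $|\mathbb E_\mu Q-\mathbb E_\nu Q|\le\gamma$.

**A pointwise bound.** We always have $Q\le1$. If $h(x)=\mathcal E(x)=0$, then $P(x)=0$ and so $Q(x)=0$. Thus $Q\le h+\mathcal E$ everywhere.

**The mean under $\mu$.** Let $h_0=P\cdot(1-\mathcal E)=h\cdot(1-\mathcal E)$, a $\{0,1\}$-valued function. Since $|P|\le2^{k_0}$, we have $\|f-h_0\|_\mu\le\gamma$. Therefore
$$\mathbb E_\mu(1-f)^2\le\big(\|1-h_0\|_\mu+\gamma\big)^2\le1-\mathbb E_\mu h_0+3\gamma,$$
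which gives $\mathbb E_\mu Q\ge\mathbb E_\mu h-5\gamma$.

Combining these bounds,
$$\mathbb E_\nu h\ge\mathbb E_\nu Q-2\gamma\ge\mathbb E_\mu Q-3\gamma\ge\mathbb E_\mu h-\varepsilon.$$
The same argument for $1-h$ gives the reverse inequality. ∎

## 5 The Entropy Inequality Is Nearly Optimal

We now examine the value of $k$ and the hypotheses of Theorem 3.1. Both parts use the same pair of distributions. The uniform distribution on $n$ bits $(n-1)$-matches $\mathcal D_n^\oplus$, has entropy larger by $\ln2$, and is at distance $1/2$ from it. So for any class of models that samples $\mathcal D_n^\oplus$, the entropy inequality requires $k\ge n$.

### 5.1 Lower Bound on the Order

Zhang et al. (2026, Theorem 4.4) show that $O(\log n/\log\log n)$ write-once rounds suffice for parity. We need a version of this fact that tracks both depth and rounds.

**Proposition 5.1.** *Let $w\ge2$, $e\ge1$ and $D\ge3$ be integers. Put $b=w^e$ and $n=2(1+b+\dots+b^{D-2})$. Then $\mathcal D_n^\oplus$ is the output law of a write-once DLM of type $\big(n,D,O(e),O(2^wn^3)\big)$.*

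*Proof.* **The generation process.** Take a complete $b$-ary tree with leaves at level 1 and root at level $D-1$. Each node $v$ owns two positions, $(v,0)$ and $(v,1)$. Let $c_v$ be the parity of all tokens owned by descendants at distance at least two from $v$.

A node $v$ at level $t$ unmasks $(v,c_v)$ in round $t$ and its other position in round $t+1$. Between these rounds, its mask pattern displays $c_v$. Every token is a fair bit, except for the root's second token, which makes the total parity even. By (2), each even string has probability $2^{-(n-1)}$.

**The circuits.** At the start of round $t$, the children of a level-$t$ node $v$ display their bits, and its grandchildren are fully unmasked. The bit $c_v$ is the XOR of the children's bits and the grandchildren's tokens. Similarly, the last token is the XOR of the root's displayed bit, the root's first token and its children's tokens.

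Each of these parities has at most $3b^2\le w^{2e+2}$ inputs. A tree of DNFs of arity at most $w$ computes it in depth $O(e)$ and size $O(2^wb^2)$. There are at most $n$ such parities, and $b\le n$. ∎

Take $w=\lfloor\frac12\log S\rfloor$ and $e=\lfloor cd\rfloor$ for a small absolute constant $c$. It follows that Theorem 3.1 requires
$$k\ge(\log S)^{\Omega(dD)}$$
whenever $d$ and $S$ exceed absolute constants, $D\ge3$, and $dD\le c\log S/\log\log S$.

*Remark.* Quasipolynomial accuracy in Definition 1 is also needed. Two rounds can write uniform bits followed by the inner product modulo 2 of two blocks of $m=\lceil\log^2L\rceil$ of them, since this function is in $\mathsf{AC}^0$. The resulting law is at distance $1/2$ from uniform, but all its nontrivial moments are at most $2^{-m}$ in absolute value.

### 5.2 Revision and Other Hidden Information

**Proposition 5.2.** *For even $n\ge4$, a constant number of rounds of polynomial-size, constant-depth circuits suffices to sample $\mathcal D_n^\oplus$ if Definition 2 is relaxed to allow any one of the following: (a) revision or remasking; (b) CoT positions that are dropped from the output; (c) majority gates; (d) a randomized policy.*

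*Proof.* Part (a) is Theorems 4.1 and 4.2 of Jiang et al. For (b), use their construction with extra space: write uniform bits $(y_i)_{i\in\mathbb Z_n}$ in the CoT, and then output $(y_i\oplus y_{i+1})_i$. For (c), write $n-1$ fair bits and then their parity, which is in $\mathsf{TC}^0$.

For (d), arrange the positions in pairs $(i,0),(i,1)$ for $i\in\mathbb Z_{n/2}$. In the first round, the policy draws independent fair bits $y_i$ and unmasks $(i,y_i)$, which receives a fair bit $u_i$. In the second round, the other position of the pair receives $u_i\oplus y_i\oplus y_{i+1}$, with $y$ read from the mask pattern. The parities of the pairs follow $\mathcal D_{n/2}^\oplus$. Given $y$, the pairs are independent and uniform subject to these parities. The output law is therefore $\mathcal D_n^\oplus$. ∎

*Remark.* Revision also defeats Theorem 3.2. Any $\mathsf{AC}^0$ sampler runs in two rounds with revision: write the seed, and then overwrite it with the sample padded by zeros. This includes the sources of Bogdanov et al. (2022) that are distinguished by OR.

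Nor can other statistics replace the marginals in Corollary 3.4. For nonempty $T\subseteq[L]$, the uniform law $\mu_T$ on $\{\chi_T=1\}$ takes two rounds with revision. Any statistic $\varphi:\{0,1\}^L\to[-1,1]$ has means under $\mu_T$ and under the uniform law that differ by $\widehat\varphi(T)$. By Parseval's identity, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $T$. The laws $\mu_T$ are pairwise at distance $1/2$. So identifying them to distance less than $1/4$ from $q$ statistics of tolerance $\tau$ requires $q/\tau^2\ge2^L-2$. This is the argument of Kearns (1998). For write-once models, Corollary 3.4 makes both $q$ and $1/\tau$ quasipolynomial.

## 6 Conclusion

A constant-round $\mathsf{AC}^0$ DLM that writes each token once, in a deterministic adaptive order, generates approximately the maximum-entropy distribution for its marginals of polylogarithmic order. Its failure on parity is one instance of this law. The same law makes these models identifiable and testable from their samples, and these properties are lost when revision is enabled.

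Two questions remain open. We do not know whether the factor $\log 2D$ in the exponent of (4) can be removed. We also do not know whether a sampler can be recovered from the marginals in quasipolynomial time when the policy is unknown.
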